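# Polynomial-time Bayesian computation for attractive exponential random graph models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dense exponential random graph models on $n$ vertices, built from a fixed list of subgraphs, in which every coefficient except that of the edge count is nonnegative. We analyze the sampler of Atchadé, Lartillot and Robert, which tempers over a population of parameter values. Suppose that the population fills a large enough box containing the Erdős–Rényi line and that the weights are roughly correct. We prove that the sampler then converges from an Erdős–Rényi start in polynomial time, although the box may contain first-order transitions and critical points. If instead the equilibrium edge densities leave a gap, crossing it takes time $e^{\Omega(n^2)}$. As a consequence, on any bounded set of such parameters, one can sample the model, approximate the normalizing function to relative error $\varepsilon$, and sample the posterior for any observed network in time polynomial in $n$ and $1/\varepsilon$. This holds for $\varepsilon\ge \exp(-n^\gamma)$, with $\gamma>0$ a constant. The main step shows that the edge count is the only slow variable of the Gibbs sampler, even at criticality.

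## 1. Introduction

Exponential random graph models are a standard source of likelihoods with an intractable normalizing constant. An observed graph $x_0$ is modeled by $\nu_\theta(x)=e^{E(x,\theta)}/Z(\theta)$, where $E(x,\theta)$ is a linear combination of subgraph counts. A prior $\mu$ gives the posterior
$$\pi(d\theta)\propto Z(\theta)^{-1}e^{E(x_0,\theta)}\mu(d\theta).\tag{1}$$
The auxiliary variable methods of Møller et al. (2006) and Murray et al. (2006) need exact draws from $\nu_\theta$. In network applications these are replaced by Markov chain runs (Caimo and Friel, 2011).

Atchadé, Lartillot and Robert (2008), hereafter ALR, estimate the whole function $Z$ from one chain that moves among many parameter values, called particles. They prove consistency. They leave open how to place the particles and how the cost grows with the size of the problem.

For networks, the obstacle is a phase transition (Handcock, 2003; Chatterjee and Diaconis, 2013; Radin and Yin, 2013). Call the model *attractive* if all coefficients other than that of the edges are nonnegative. For these models Bhamidi, Bresler and Sly (2011) showed that the Gibbs sampler is fast at high temperature and that local chains are exponentially slow at low temperature. The closest work to ours is that of Bresler, Nagaraj and Nichani (2024). They prove fast convergence within one phase, outside a critical set of parameters. That result does not give the relative weights of coexisting phases. Yet in the edge–triangle model, an excess of triangles in the data drives the posterior to a point of coexistence (Proposition 4.2). The edge–two-star model is special: it is a ferromagnetic Ising model, so Jerrum and Sinclair (1993) applies.

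Tempering does not automatically help. It is fast for the mean-field Ising model (Madras and Zheng, 2003; Woodard et al., 2009), but exponentially slow at the first-order transition of the mean-field Potts model (Bhatnagar and Randall, 2016).

We answer the two questions of ALR for attractive models. With several parameters, the chain can pass from one phase to another by going around the end of the transition line. Tempering in several parameters is familiar in computational physics (e.g. Nagai and Okamoto, 2012). We prove that here it converges in polynomial time, with no parameter value excluded. To our knowledge, this gives the first polynomial-time algorithms for sampling, for approximating $Z$ to relative error, and for computing (1), that cover all attractive parameters.

Section 2 describes the sampler and Section 3 states the results. Section 4 gives examples and Section 5 discusses the limits of the results. The proofs of the theorems are in Section 6.

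## 2. Tempering over the parameter space

A graph on $n$ vertices is a vector $x\in\{0,1\}^N$ indexed by the $N=\binom n2$ pairs. It has $m$ edges and density $\bar x=m/N$. For a simple graph $H$ with $v(H)$ vertices and $|H|$ edges, put
$$S_H(x)=n^{2-v(H)}\sum_{\phi}\prod_{g\in H}x_{\phi(g)}.$$
The sum is over injections of the vertices of $H$ into $\{1,\dots,n\}$, and the product is over the edges of $H$. Fix $H_1,\dots,H_K$, where $H_1$ is a single edge and $|H_k|\ge2$ for $k\ge2$. The model is
$$E(x,\theta)=\sum_{k=1}^K\theta_kS_{H_k}(x),\qquad \theta\in\mathbb R\times[0,\infty)^{K-1}.$$

Take particles $\theta^{(1)},\dots,\theta^{(d)}$ and weights $c\in\mathbb R^d$, and let $\Lambda_c(x,i)\propto e^{E(x,\theta^{(i)})-c(i)}$. Let $P_i$ be the Gibbs kernel that resamples one uniformly chosen pair under $\nu_{\theta^{(i)}}$. With frozen weights, the chain of ALR is the following form of simulated tempering (Marinari and Parisi, 1992).

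**Algorithm 2.1.** Given $X_t$:

1. Draw $I_t$ from $\Lambda_c(\cdot\mid X_t)$.
2. Draw $X_{t+1}$ from $P_{I_t}(X_t,\cdot)$.

### 2.1 Placing the particles

Let $\mathcal I(p)=p\log p+(1-p)\log(1-p)$ and define
$$L_\theta(p)=\sum_k\theta_kp^{|H_k|}-\tfrac12\mathcal I(p),\qquad \psi(\theta)=\max_{[0,1]}L_\theta,\qquad D(\theta,p)=\psi(\theta)-L_\theta(p).$$
The zeros of $D(\theta,\cdot)$ are the *equilibrium densities* of $\theta$. Write $\mathcal P(\Theta)$ for the set of all equilibrium densities of points of $\Theta$.

Call $\theta$ *$\kappa$-regular* if there is $p_\theta$ with $D(\theta,p)\ge\kappa(p-p_\theta)^2$ for all $p$. Call it *regular* if this holds for some $\kappa>0$. Equivalently, $L_\theta$ has a unique maximizer and $L_\theta''<0$ there. Regularity is an open condition, with $\kappa$ locally uniform. The other parameters are points of coexistence or critical points.

Our rule is to spread the particles over a convex set in which one connected family of regular parameters realizes every equilibrium density. Proposition 4.1 shows that the following boxes qualify:
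$$\Theta_t=[-R,R]\times[0,tR]^{K-1},\qquad 0\le t\le1,\qquad R\ge1,\quad e^{2R}\ge\max_k|H_k|.\tag{2}$$

### 2.2 Learning the weights

ALR learn $c(i)\approx\log Z(\theta^{(i)})$ by a Wang–Landau recursion. We use a stagewise rule, whose error is easier to control.

**Algorithm 2.2.** Put a grid of mesh $R/M$ on $\Theta_1$. On $\Theta_0$ use the exact weights $N\log(1+e^{2\theta_1})$. For $j=1,\dots,M$:

1. Take the grid points of $\Theta_{j/M}$ as particles. Give each new particle the weight of a nearest old one.
2. Run independent copies of Algorithm 2.1, started from the Erdős–Rényi law $\nu_0$. Let $\hat\lambda_i$ be the fraction that end at particle $i$.
3. Add $\log\hat\lambda_i$ to $c(i)$. Then shift all weights by one constant so that the weight of $\theta=0$ is exact.

## 3. Convergence analysis

We use three assumptions.

**(A1)** *$\Theta$ is a compact convex subset of $[-R,R]\times[0,R]^{K-1}$.*

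**(A2)** *There are $\kappa>0$ and a connected set $\Gamma\subset\Theta$ of $\kappa$-regular parameters such that each $\theta\in\Theta$ satisfies one of the following:*

- *(a) $\theta$ is $\kappa$-regular and $p_\theta\in\mathcal P(\Gamma)$;*
- *(b) every $p$ with $D(\theta,p)\le\kappa$ belongs to $\mathcal P(\Gamma)$.*

**(A3)** *The particles lie in $\Theta$, and every point of $\Theta$ is within $n^{-2}$ of a particle. For some $W\geq 1$, each particle has $\Lambda_c$-probability at least $1/W$, and the law of $X_0$ is at most $W$ times the $x$-marginal of $\Lambda_c$.*

**Remark 3.1.**

1. If $|c(i)-\log Z(\theta^{(i)})|\le2$ for all $i$, and $X_0$ is drawn from the model at one of the particles, then $W=e^4d$ works. Order $n^{2K}$ particles suffice.
2. (A2) implies that $\mathcal P(\Theta)$ is an interval. It allows $\Theta$ to contain coexistence points and critical points of any order.

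**Theorem 3.1.** *Assume (A1)–(A3). There are $C,\gamma,n_0>0$, depending only on $H_1,\dots,H_K$, $R$ and $\kappa$, such that for $n\ge n_0$ and all $t\geq 0$,*
$$\|\mathcal L(X_t,I_t)-\Lambda_c\|_{TV}\le W\left(e^{-t/(Wn^C)}+e^{-n^\gamma}\right).$$

A gap in $\mathcal P(\Theta)$ has the opposite effect.

**Theorem 3.2.** *Assume (A1) and (A3), and let $p_*\in(0,1)\setminus\mathcal P(\Theta)$. There is $a>0$ such that, for large $n$, the edge density crosses $p_*$ by time $t$ with probability at most $(t+1)We^{-an^2}$.*

Every bounded set of attractive parameters lies in a box (2), so the next result needs no assumption on the phase diagram.

**Theorem 3.3.** *Fix $H_1,\dots,H_K$ and a box $\Theta_1$ as in (2). There is $\gamma>0$ such that, for $e^{-n^\gamma}\le\varepsilon\le1$, randomized algorithms do the following in time polynomial in $n$ and $1/\varepsilon$.*

1. *Produce $\hat Z$ with $\sup_{\Theta_1}|\log\hat Z-\log Z|\le\varepsilon$, with probability at least $1-\varepsilon$.*
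2. *Given any $\theta\in\Theta_1$, sample from $\nu_\theta$ with total variation error at most $\varepsilon$.*
3. *Given any graph $x_0$, sample from (1) with total variation error at most $\varepsilon$. Here $\mu$ is any prior on $\Theta_1$ whose mass on a rectangle can be computed, and whose restriction to a rectangle can be sampled, in polynomial time.*

The upper bounds rest on a structural result. Let $\partial_eF$ be the value of $F$ with $x_e=1$ minus its value with $x_e=0$. Let $\sigma_e(x)$ be the conditional probability of $x_e=1$ given the other pairs. The Gibbs sampler with rate one per pair has Dirichlet form
$$\mathcal E_\theta(F)=\sum_e\nu_\theta\big[\sigma_e(1-\sigma_e)(\partial_eF)^2\big].$$

**Theorem 3.4.** *For every $R,\epsilon>0$ there is $\gamma>0$ such that, for large $n$, all $\theta\in[-R,R]\times[0,R]^{K-1}$ and all $F$,*
$$\nu_\theta\big[\operatorname{Var}(F\mid m)\big]\le n^\epsilon\,\mathcal E_\theta(F)+e^{-n^\gamma}\|F\|_\infty^2 .$$

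## 4. Examples

### 4.1 Boxes

**Proposition 4.1.** *The boxes (2) satisfy (A2), with $\kappa$ independent of $t$.*

*Proof.* Let $\Gamma_t$ be the union of $\Theta_0$ and the segment from $(R,0,\dots,0)$ to $\theta^+=(R,tR,\dots,tR)$. Points of $\Theta_0$ are regular, since $L_\theta''<0$ everywhere.

Suppose $\theta_1=R$ and $L_\theta'(p)=0$. Then $\operatorname{logit}p=2R+y$, where $y=2\sum_{k\ge2}\theta_k|H_k|p^{|H_k|-1}\ge0$. Hence
$$1+2p(1-p)L_\theta''(p)\le(1-p)\,y\max_k|H_k|\le ye^{-y}<1.$$
Every stationary point is thus a nondegenerate maximum, so there is only one. Therefore $\Gamma_1$ is a compact set of regular parameters.

Let $\theta^-=(-R,0,\dots,0)$. By continuity, $\mathcal P(\Gamma_t)\supset[p_{\theta^-},p_{\theta^+}]$. For any $\theta\in\Theta_t$ other than $\theta^\pm$ we have $L'_{\theta^-}<L'_\theta<L'_{\theta^+}$ on $(0,1)$. Its equilibrium densities therefore lie in the open interval $(p_{\theta^-},p_{\theta^+})$.

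Suppose no uniform $\kappa$ exists. Then there are $\theta_j\in\Theta_{t_j}$ that are not $(1/j)$-regular, and $p_j\notin\mathcal P(\Gamma_{t_j})$ with $D(\theta_j,p_j)\to0$. A limit point gives a non-regular $\theta\in\Theta_t$ with an equilibrium density outside the open interval. This is a contradiction. ∎

### 4.2 A network with an excess of triangles

Let $K=2$ and let $H_2$ be the triangle. The next statement is a Bayesian form of the degeneracy described by Handcock (2003) and Chatterjee and Diaconis (2013).

**Proposition 4.2.** *Suppose the observed graphs satisfy $n^{-2}(S_{H_1},S_{H_2})\to(s_1,s_2)$ with $s_1^3<s_2<s_1$. Then there is a parameter $\hat\theta$, with $\hat\theta_2>0$ and at least two equilibrium densities, such that the posterior converges to $\delta_{\hat\theta}$. This holds for every fixed prior on a box (2) with $\hat\theta$ in its support.*

*Proof.* By (CD) in Section 6.1 and equicontinuity, $n^{-2}$ times the log-likelihood converges uniformly on the box to $G(\theta)=\theta\cdot s-\psi(\theta)$. Define $\psi$ by the same formula on all of $\mathbb R^2$. Since $s$ is interior to the convex hull of the curve $(p,p^3)$, $G$ attains its maximum at some $\hat\theta$.

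The subdifferential of $\psi$ at $\hat\theta$ contains $s$. So $s=\int(p,p^3)\,\omega(dp)$ for a probability measure $\omega$ on the equilibrium densities of $\hat\theta$. Its support has at least two points. This forces $\hat\theta_2>0$, because otherwise $L_{\hat\theta}$ is strictly concave.

Finally, $G(\theta)=\int[\mathcal I(p)/2-D(\theta,p)]\,\omega(dp)$. Any maximizer of $G$ therefore satisfies $L'_\theta(p)=0$ at two given values of $p$, and these equations determine $\theta$. So the maximizer is unique, and the posterior concentrates there. ∎

Choose $p_*$ between two equilibrium densities of $\hat\theta$ with $D(\hat\theta,p_*)>0$. A small ball around $\hat\theta$ has equilibrium densities on both sides of $p_*$, and Theorem 3.2 applies to it. Thus particles that only cover the posterior give an exponentially slow sampler, even with exact weights. Adding particles where the posterior has almost no mass makes it polynomial.

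### 4.3 Stars and triangles

The social network example of ALR uses edges, two-stars, three-stars and triangles. After rescaling the coefficients, Theorem 3.3 covers every bounded region in which the last three are nonnegative. Their prior also allows negative coefficients, which we do not treat.

## 5. Conclusion

For attractive dense models, neither coexistence nor criticality prevents polynomial-time Bayesian computation, provided the particles connect the phases. The results have three limits. The list of subgraphs is fixed, and the degree of the polynomial grows with $K$. The mixing bound is for a warm start, such as an Erdős–Rényi graph. Negative coefficients, which can produce phases that are not described by a single density, remain open.

## 6. Proofs

Several known techniques are used below. The one-vertex argument in Lemma 6.2 follows an idea of Bresler, Nagaraj and Nichani (2024). Lemma 6.3 uses exchangeable pairs, as Chatterjee and Dey (2010) do. Lemma 6.4 combines Stein's comparison of stationary laws (Reinert and Ross, 2019; Bresler and Nagaraj, 2019) with random pinning (Anari et al., 2020; Chen and Eldan, 2022). Tempering with a Gaussian auxiliary variable appears in Koehler et al. (2022).

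### 6.1 Preliminaries

All estimates are uniform in $\theta\in[-R,R]\times[0,R]^{K-1}$ and hold for large $n$. The constant $C$ may change from line to line.

Put $\ell=n^\gamma$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le\ell^CB$. Only finitely many such exponents occur, and they do not depend on $\gamma$. We take $\gamma$ so small that all these powers of $\ell$ are below $n^{1/200}$. The theorems hold with a smaller value of $\gamma$.

A quantity is *negligible* if it is at most $e^{-\ell/C}$. An event holds *w.o.p.* if its complement has negligible probability. By Markov's inequality, such an event also holds w.o.p. given any random variable, outside a negligible set of values of that variable.

We use the following result of Chatterjee and Diaconis (2013, Theorems 3.1, 3.2 and 4.1). They count all homomorphisms, which changes $E$ only by $O(n)$.

**(CD)** *For attractive $\theta$, $n^{-2}\log Z(\theta)\to\psi(\theta)$. For each $\epsilon>0$ there is $a>0$ such that, with $\nu_\theta$-probability at least $1-e^{-an^2}$, $x$ is within cut distance $\epsilon$ of a constant that is an equilibrium density of $\theta$.*

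Changing $\theta$ by $\varrho$ changes $\nu_\theta$ by a factor of at most $e^{C\varrho n^2}$. Compactness therefore gives
$$\sup_\theta\nu_\theta\big(D(\theta,\bar x)>\epsilon\big)\le e^{-a(\epsilon)n^2}.\tag{3}$$

**Proof of Theorem 3.2.** We have $\min_\Theta D(\cdot,p_*)>0$. By (3), the event $|\bar x-p_*|\le1/N$ has $\Lambda_c$-probability at most $e^{-an^2}$. Any crossing visits this event. The law of $X_t$ is at most $W$ times the stationary law for every $t$, so a union bound finishes the proof. ∎

**An auxiliary variable.** Given $x\sim\nu_\theta$, let $z$ be normal with mean $\bar x$ and variance $1/N$. Its marginal density $\rho_\theta$ is at most $n$. The law of $x$ given $z$ is
$$\nu_{\theta,z}(x)=\exp\Big(E(x,\theta)-\tfrac N2(\bar x-z)^2-\Phi_\theta(z)\Big).$$
Jensen's inequality under Erdős–Rényi laws gives, for $z\in[0,1]$,
$$\log Z(\theta)\ge n^2\psi(\theta)-Cn,\qquad \Phi_\theta(z)\ge n^2V_\theta(z)-Cn,\tag{4}$$
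where $V_\theta(z)=\max_p\{L_\theta(p)-(p-z)^2/4\}$.

Fix a small $\epsilon_0>0$. Points with $D(\theta,p)\le\epsilon_0$ stay away from $0$ and $1$. At such a point, $L_\theta(p+t)+L_\theta(p-t)-2L_\theta(p)\le2D(\theta,p)$. Taking $t=D(\theta,p)^{1/4}$ yields
$$L_\theta''(p)\le C\sqrt{D(\theta,p)}.\tag{5}$$

Suppose $D(\theta,z)\le\epsilon_0$. Any maximizer in the definition of $V_\theta(z)$ lies within $2\sqrt{\epsilon_0}$ of $z$, where $L_\theta''\le1/4$. It is therefore unique. We denote it by $p=p(\theta,z)$. It satisfies
$$2L_\theta'(p)=p-z,\qquad D(\theta,p)\le D(\theta,z),\qquad C^{-1}|p-z|\le|L_\theta'(z)|\le C|p-z|.\tag{6}$$
Call $(\theta,z)$ *admissible* if $D(\theta,z)\le n^{-1/3}$.

**Typical graphs.** A *statistic* $f$ is a linear combination, with bounded coefficients, of the $S_H$ with $v(H)\le v_*:=\max_kv(H_k)$. Let $f^\circ(p)$ be the same combination of the $p^{|H|}$. We use three elementary facts.

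- Statistics are multilinear, and $f(p\mathbf 1)=n^2f^\circ(p)+O(n)$.
- The sum $\sum_e\partial_ef$ is a statistic, with polynomial $(f^\circ)'$.
- $\partial_ef$ is bounded, and $\partial_e\partial_{e'}f$ is $O(1/n)$ for adjacent pairs and $O(1/n^2)$ for disjoint pairs.

View $\xi=x-p\mathbf 1$ also as a symmetric matrix with zero diagonal. Call $x$ *typical for $p$* if
$$\|\xi\|_{op}\prec\sqrt n,\qquad \sum_{l\notin U}\prod_{i\in U}\xi_{il}\prec\sqrt n\quad\text{for all vertex sets } U \text{ with } 1\le|U|\le v_*.\tag{7}$$
In particular, $\bar x-p\prec n^{-1/2}$.

**Lemma 6.1.** *Let $f$ be a statistic.*

1. *If $x$ is typical for $p$, then $f(x)=n^2f^\circ(p)+O_\prec(n^{3/2})$ and $\partial_ef(x)=2(f^\circ)'(p)+O_\prec(n^{-1/2})$.*
2. *If $x$ is typical for $p$, then $\|\nabla^2f(x)-\nabla^2f(p\mathbf 1)\|_{op}\prec n^{-1/2}$.*
3. *Changing at most $\delta n$ pairs at each vertex changes $\partial_ef$, and each row of $\nabla^2f$ in $\ell^1$ norm, by at most $C\delta$.*

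*Proof.* Expand each product in powers of $\xi$.

For part 1, every nonconstant term has a vertex that is summed over and carries a factor $\xi$. Sum over that vertex first and use (7).

For part 2, consider a term with two marked edges and at least one factor $\xi$. Suppose some factor $\xi$ touches a vertex outside the marked edges. Then (7) gains a factor $n^{-1/2}$ in every entry, so the absolute row and column sums are $O_\prec(n^{-1/2})$.

Otherwise the associated bilinear form, evaluated at $v,v'$, is a bounded multiple of
$$n^{-1}\sum v_{ij}v'_{ik}\,\xi_{jk}\qquad\text{or}\qquad n^{-2}\sum v_{ij}v'_{kl}\,\xi_{ik}\,\Pi.$$
Here the indices are distinct and $\Pi$ is a product of some of $\xi_{il},\xi_{jk},\xi_{jl}$. Fix $i$ in the first sum and $j,l$ in the second. What remains is a bilinear form in the matrix $\xi$. By Cauchy–Schwarz, both sums are at most $Cn^{-1}\|\xi\|_{op}|v||v'|$.

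For part 3, only a fraction $C\delta$ of the injections through $e$ use another pair that was changed. ∎

### 6.2 Concentration given the auxiliary variable

In this subsection and the next, $D(\theta,z)\le\epsilon_0$ and $p=p(\theta,z)$. The $\sigma_e$ refer to $\nu_{\theta,z}$ unless stated otherwise. Put
$$w=p(1-p),\qquad h=2\big(E(\cdot,\theta)^\circ\big)',\qquad r_e=\sigma_e-p,\qquad Y_e=x_e-\sigma_e.$$
Then
$$\operatorname{logit}\sigma_e=\partial_eE-(\bar x-z)+O(1/N),\quad h(p)-(p-z)=\operatorname{logit}p,\quad wh'(p)=1+2wL_\theta''(p).\tag{8}$$

**Lemma 6.2.** *Given $\epsilon>0$, if $\epsilon_0$ is small enough then $\max_e|r_e|\le\epsilon$ w.o.p. under $\nu_{\theta,z}$.*

*Proof.* By compactness it suffices to treat $(\theta,z)$ within distance $\varrho$ of a fixed pair $(\theta',p')$ with $D(\theta',p')=0$. We choose small constants $\epsilon_2\gg\epsilon_1\gg\varrho$, in this order.

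By (4) and (CD),
$$\nu_{\theta,z}(x)\le\nu_{\theta'}(x)\exp\big(-N(\bar x-z)^2/2+C\varrho n^2\big).$$
By (CD) again, $x$ is w.o.p. within cut distance $\epsilon_1$ of $p'$.

Fix vertices $i,j$, and condition on a graph on the other vertices that is within $2\epsilon_1$ of $p'$. We use the counting lemma: in a subgraph density with vertex weights in $[0,1]$, replacing each edge factor by $p'$ costs $O(\epsilon_1)$. If the neighborhood of $i$ has density $y$, the injections that use $i$ but not $j$ contribute
$$n\sum_k\theta'_k\sum_{v\in V(H_k)}y^{\deg v}(p')^{|H_k|-\deg v}+O(\epsilon_1n)=:n\chi(y)+O(\epsilon_1n)$$
to $E$. Those that use both vertices contribute $O(1)$, and the Gaussian term varies by $O(\epsilon_1n)$. So, up to a factor $e^{C\epsilon_1n}$, the two neighborhoods are independent, and each has weight $e^{n\chi(y)}$.

The weighted arithmetic–geometric mean inequality and $\sum_v\deg v=2|H_k|$ give
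$$(\chi-\mathcal I)(y)-(\chi-\mathcal I)(p')\le2\big(L_{\theta'}(y)-L_{\theta'}(p')\big)\le0.$$
Let $y\ne p'$. If $\theta_k'>0$ for some $k\ge2$, the first inequality is strict, because $H_k$ has a vertex with $0<\deg v<|H_k|$. Otherwise the second inequality is strict. Hence $p'$ is the unique maximizer of $\chi-\mathcal I$.

Under the product law, the neighborhoods are uniform given their sizes. So the two neighborhoods and their intersection have densities within $\epsilon_2$ of $p'$, $p'$ and $p'^2$, except with probability $e^{-a(\epsilon_2)n}$. This bound survives the factor $e^{C\epsilon_1n}$. The counting lemma and (8) now give $\sigma_{ij}=p'+O(\epsilon_2)$. Since $|p-p'|\le C\sqrt\varrho$, a union bound over $i,j$ finishes the proof. ∎

We next record two facts that also hold after conditioning on some pairs, for $e$ and the support of $v$ among the remaining pairs:
$$\mathbb E[Y_eF]=\mathbb E[\sigma_e(1-\sigma_e)\partial_eF],\qquad \Pr\big(|\langle v,Y\rangle|>t|v|\big)\le2e^{-t^2/C}.\tag{9}$$
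The first follows by averaging over $x_e$.

The second follows from Chatterjee (2007, Theorem 1.5). That theorem states: if $(x,x')$ is exchangeable, $G$ is antisymmetric, $g(x)=\mathbb E[G\mid x]$, and $\frac12\mathbb E[\,|(g(x)-g(x'))G|\mid x]\le C_0$, then $\Pr(|g|\ge t)\le2e^{-t^2/(2C_0)}$. Take $x'$ to be one Gibbs update of $x$, and $G$ the multiple of $\langle v,x-x'\rangle$ for which $g=\langle v,Y\rangle$. The matrix $(|\partial_{e'}\sigma_e|)$ has bounded row and column sums, so $C_0=C|v|^2$ works.

**Linearization.** Let $q_e$ be the part of $\partial_eE$ of degree at least two in $\xi$, and put $u_i=n^{-1}\sum_l\xi_{il}$. By symmetry there are $a,b\ge0$ with $2a+b=h'(p)+O(1/n)$ and
$$\partial_{ij}E=h(p)+a(u_i+u_j)+b(\bar x-p)+q_{ij}+O(1/n).$$
Define the symmetric operator
$$(B\xi)_{ij}=\xi_{ij}-w\big[a(u_i+u_j)+(b-1)(\bar x-p)\big].$$
Up to $O(1/n)$, its eigenvalues are:

- $w(1-2L_\theta''(p))$ on constant vectors;
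- $1-wa$ on vectors $(t_i+t_j)$ with $\sum t_i=0$;
- $1$ on the orthogonal complement of these.

Since $L_\theta''(p)\le1/4$, (8) gives $wa\le 9/16+O(1/n)$. So $B\succeq C^{-1}\mathrm{Id}$, including at critical points. With $\delta=\max_e|r_e|$, Taylor's formula and (8) give
$$B\xi=Y+wq+\zeta,\qquad |\zeta_e|\le C(\delta^2+1/n).\tag{10}$$

**Lemma 6.3.**

1. *Under $\nu_{\theta,z}$, w.o.p. $\delta\prec n^{-1/2}$ and $x$ is typical for $p$.*
2. *Under the joint law of $x\sim\nu_\theta$ and $z$, w.o.p. $D(\theta,\bar x)$ and $D(\theta,z)$ are at most $n^{-2/5}$. Also, w.o.p. the conditional probabilities $\sigma_e$ of $\nu_\theta$ equal $\bar x+O_\prec(n^{-1/2})$.*

*Proof.* Put $\omega=\delta^2+\ell/\sqrt n$. By (9) and a net argument, w.o.p. $\|Y\|_{op}$ and all absolute values of row sums of $Y$ are at most $\ell\sqrt n$. Thus $|u_i|\le\delta+\ell/\sqrt n$.

For distinct $i,j\in U$, write
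$$\xi_{il}\xi_{jl}=Y_{il}\xi_{jl}+r_{il}Y_{jl}+r_{il}r_{jl}.$$
Multiply by the remaining factors in (7) and sum over $l\notin U$. In the first sum the coefficients do not depend on the pairs $il$, so (9) applies conditionally. In the second sum, setting all pairs $jl'$ with $l'\notin U$ to zero changes each $r_{il}$ by $O(1/n)$, and then (9) applies. So for $|U|\ge2$ the sum in (7) is w.o.p. at most $Cn\omega$.

Now consider a term of $q_{ij}$. If a summed vertex carries two or more factors $\xi$, the term is $O(\omega)$ by the last bound. Otherwise, up to $O(1/n)$, it is a bounded multiple of a product of at least two factors among $u_i$, $u_j$ and $\bar x-p$. Thus $|q_{ij}|\le C\omega$.

Averaging (10) over all pairs gives $|\bar x-p|\le C\omega$. Averaging it over the pairs at $i$ then gives $|u_i|\le C\omega$. By (8),
$$\delta\le C(\delta^2+\ell/\sqrt n).$$
Lemma 6.2, with $\epsilon=1/(2C)$, gives $\delta\prec n^{-1/2}$. Finally, $\|\xi\|_{op}\le\|Y\|_{op}+n\delta$. This proves part 1.

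For part 2, $\bar x-z\prec1/n$ w.o.p. By (3) and part 1, $x$ is w.o.p. typical for $p(\theta,z)$. There are at most $e^{-N\mathcal I(y)}$ graphs of density $y$. By Lemma 6.1 and (4), the typical ones have total probability at most
$$\exp\big(-n^2D(\theta,y)+\ell^Cn^{3/2}\big).$$
Hence $D(\theta,\bar x)\le n^{-2/5}/2$ w.o.p., and the bound on $D(\theta,z)$ follows. The conditional probabilities of $\nu_\theta$ and $\nu_{\theta,z}$ differ by $O(|\bar x-z|+1/N)$, which gives the last claim. ∎

### 6.3 Revealing a few pairs

Let $A$ contain each pair independently with probability $\alpha\in[0,1/2]$, independently of $x$. Call $(A,x_A)$ a *pinning*.

**Lemma 6.4.** *Outside a negligible set of pinnings, $\nu=\nu_{\theta,z}(\cdot\mid x_A)$ has the following properties.*

1. *Suppose $|\nabla F|\prec\tau$ on typical graphs and $|\nabla F|\le n^C\tau$ everywhere. Let $F_0$ be the mean of $F$ when the pairs outside $A$ are independent Bernoulli$(p)$. Then $\nu[(F-F_0)^2]\prec n\tau^2$.*
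2. *$\|\operatorname{Cov}_\nu(x)\|_{op}\prec1$.*

*Consequently there is $C_1$ such that, for $\alpha=\ell^{-C_1}$ and all $F$,*
$$\operatorname{Var}_{\nu_{\theta,z}}F\le2\,\mathbb E\operatorname{Var}_{\nu_{\theta,z}}(F\mid x_A)+e^{-\ell/C}\|F\|_\infty^2.\tag{11}$$

*Proof.* Let $T_t$ be the semigroup that resamples each pair outside $A$ from Bernoulli$(p)$ at rate one. Put $G=\int_0^\infty(T_tF-F_0)\,dt$. Then
$$F-F_0=\sum_{e\notin A}\xi_e\,\partial_eG,\qquad\partial_eG=\int_0^\infty e^{-t}\,T_t\partial_eF\,dt.$$
Substitute $\xi=Y+r$, multiply by $F-F_0$, and use (9). With gradients taken over the pairs outside $A$, this gives
$$\nu[(F-F_0)^2]\le\nu\big[|\nabla F||\nabla G|\big]+\nu\big[|r|^2|\nabla G|^2\big].$$

Averaged over $A$, the semigroup resamples all pairs independently with one common probability. Given $x$, the new centered matrix has independent bounded entries, and its mean is $\xi$ times a number in $[0,1]$. By Hoeffding's inequality and a net argument, a typical $x$ is w.o.p. still typical afterwards. Hence $|\nabla G|\prec\tau$ w.o.p., with exceptional sets that do not depend on $F$. Since $|r|^2\prec n$ w.o.p., part 1 follows.

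For part 2, let $v$ be a unit vector supported outside $A$. The gradient of $\langle v,q\rangle$ is $(\nabla^2E(x)-\nabla^2E(p\mathbf 1))v$. Lemma 6.1 and part 1 give $\operatorname{Var}_\nu\langle v,q\rangle\prec1$. Also $\operatorname{Var}_\nu\langle v,Y\rangle\le C$ and $\nu[|\zeta|^2]\prec1$. By (10), $\operatorname{Var}_\nu\langle v,B\xi\rangle\prec1$. Every principal submatrix of $B$ has an inverse of bounded norm, and part 2 follows.

Finally, differentiating in $\alpha$ gives
$$\frac{d}{d\alpha}\mathbb E\operatorname{Var}(F\mid x_A)=-\frac1{1-\alpha}\,\mathbb E\sum_{e\notin A}\frac{\operatorname{Cov}(F,x_e\mid x_A)^2}{\operatorname{Var}(x_e\mid x_A)}.$$
The denominators are at least $1/C$, because the $\sigma_e$ stay away from $0$ and $1$. The numerators sum to at most $\|\operatorname{Cov}_\nu(x)\|_{op}\operatorname{Var}_\nu F$. Part 2 and Grönwall's lemma give (11). ∎

From now on $\alpha=\ell^{-C_1}$. At a critical point the usual coupling of Gibbs samplers does not contract. Pinning a fraction $\alpha$ of the pairs restores contraction, and by (11) it costs only a factor of two in variance.

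### 6.4 Coupling and proof of Theorem 3.4

Let $\nu$ be $\nu_\theta$ or $\nu_{\theta,z}$, conditioned on the pairs in a possibly empty set $A$. Start two Gibbs samplers $x_t,x'_t$ from independent draws of $\nu$. Run them at rate one per free pair, with the same clocks and the same uniform variables. Let $\Delta_t$ be their Hamming distance. The Dirichlet form $\mathcal E_\nu$ decreases along the semigroup, so
$$\operatorname{Var}_\nu F\le2T\mathcal E_\nu(F)+\mathbb E\big(F(x_T)-F(x'_T)\big)^2.\tag{12}$$

**Lemma 6.5.** *Let $\ell n^{-1/2}\le\delta\le n^{-1/6}$, $n^{-1/50}\le\beta\le1/2$ and $p\in(0,1)$. Suppose that w.o.p. under $\nu$, for every $e'\notin A$,*
$$|\sigma_{e'}-p|\le\delta,\qquad p(1-p)\sum_{e\notin A}\partial_e\partial_{e'}E\le1-2\beta.\tag{13}$$
*Put $T=2\ell/\beta$. Then w.o.p. $x_T$ and $x'_T$ differ in at most $3\delta n$ pairs at each vertex. In the case of $\nu_\theta$, they are equal w.o.p. In the case of $\nu_{\theta,z}$,*
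$$\mathbb E\Delta_T^2\le C\beta^{-2}(1+\operatorname{Var}_\nu m).$$

*Proof.* Both chains are stationary, so w.o.p. they satisfy (13) throughout $[0,T]$. Fix $t\in[\ell,T]$. W.o.p. every free pair has been updated by time $t$. A pair can then disagree only if its last uniform variable was within $\delta$ of $p$. A binomial tail bound gives the first claim at time $t$.

Pass from $x_t$ to $x'_t$ one pair at a time. The entries of $\nabla^2E$ are nonnegative, because the model is attractive. By (13) and Lemma 6.1(3), w.o.p.
$$\sum_{e\notin A}|\sigma_e(x_t)-\sigma_e(x'_t)|\le(1-\beta)\Delta_t+\iota\,|m(x_t)-m(x'_t)|,$$
where $\iota=0$ for $\nu_\theta$ and $\iota=1$ for $\nu_{\theta,z}$.

The drift of $\Delta_t$ is the left side minus $\Delta_t$. Its jump rate is at most the left side plus $\Delta_t$. Up to negligible terms, on $[\ell,T]$ we therefore have
$$\frac d{dt}\mathbb E\Delta_t\le-\beta\,\mathbb E\Delta_t\quad(\iota=0),\qquad \frac d{dt}\mathbb E\Delta_t^2\le-\beta\,\mathbb E\Delta_t^2+\frac C\beta(1+\operatorname{Var}_\nu m)\quad(\iota=1).$$
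Integrating proves the lemma. ∎

Suppose $(\theta,z)$ is admissible and $x$ is typical for $p=p(\theta,z)$. By Lemma 6.1, each row of $\nabla^2E(x)$ sums to $h'(p)+O_\prec(n^{-1/2})$. Each row also has squared norm $O(1/n)$. Hoeffding's inequality for the random set $A$, together with (5) and (8), shows that w.o.p.
$$w\sum_{e\notin A}\partial_e\partial_{e'}E\le(1-\alpha)(1+Cn^{-1/6})+O_\prec(n^{-1/2})\le1-\tfrac34\alpha\qquad\text{for all }e'.\tag{14}$$

**Proof of Theorem 3.4.** Draw $x\sim\nu_\theta$, then $z$ and $A$. W.o.p. the density $p_A$ of $x$ on $A$ equals $\bar x+O_\prec(1/n)$. By Lemma 6.3 and (14), outside a negligible set of pinnings, $\nu_\theta(\cdot\mid x_A)$ satisfies (13) with $p=p_A$ and $\beta=\alpha/4$. Lemma 6.5 and (12) give
$$\mathbb E\operatorname{Var}(F\mid x_A)\le\ell^C\mathcal E_\theta(F)+e^{-\ell/C}\|F\|_\infty^2.$$
Conditioning also on $z$ can only reduce the left side. Averaging (11) over $z$ therefore gives
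$$\int\operatorname{Var}_{\nu_{\theta,z}}(F)\,\rho_\theta(z)\,dz\le\ell^C\mathcal E_\theta(F)+e^{-\ell/C}\|F\|_\infty^2.\tag{15}$$
Since $z$ is independent of $x$ given $m$, the left side is at least $\nu_\theta[\operatorname{Var}(F\mid m)]$. Take $\gamma$ small. ∎

**Lemma 6.6.** *Suppose that, for some $p_0$ and some $\beta\ge n^{-1/100}$,*
$$L_\theta(p)\le L_\theta(p_0)-\beta(p-p_0)^2+n^{-2/5}\qquad\text{for all }p.$$
*Then $\operatorname{Var}_{\nu_\theta}F\le n\,\mathcal E_\theta(F)+e^{-\ell/C}\|F\|_\infty^2$.*

*Proof.* We have $D(\theta,p_0)\le n^{-2/5}$, so $p_0$ is away from $0$ and $1$. A second difference with step $n^{-1/10}$ gives $L_\theta''(p_0)\le-\beta$.

By Lemma 6.3, w.o.p. $\beta(\bar x-p_0)^2\le2n^{-2/5}$. By Lemmas 6.1 and 6.3 and the last identity in (8), condition (13) holds with $A=\emptyset$, $p=p_0$, $\delta=n^{-1/6}$, and $\beta/C$ in place of $\beta$. Apply Lemma 6.5 and (12). ∎

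### 6.5 Leaving a point of coexistence or a critical point

We now move $\theta$ toward a regular parameter while keeping $z$ fixed. The density of $z$ must not drop much along the way. The approximation $n^2V_\theta$ to $\Phi_\theta$ is too coarse for this by itself, since errors of order $n$ could hide an exponential barrier. The next lemma controls how those errors depend on $z$.

**Lemma 6.7.** *Let $(\theta,z)$ be admissible, let $f$ be a statistic, and put $g=f-2(f^\circ)'(p)m$ with $p=p(\theta,z)$. Under $\nu_{\theta,z}$,*
$$\mathbb E\bar x-p\prec1/n,\qquad\mathbb Ef-n^2f^\circ(p)\prec n,\qquad\operatorname{Var}m\prec n^2,\qquad\operatorname{Cov}(g,m)\prec n.$$

*Proof.* Use Lemma 6.4 with $A=\emptyset$. Part 2 gives the bound on $\operatorname{Var}m$.

The functions $\sum_eq_e$ and $g$ have gradients of norm $O_\prec(\sqrt n)$ on typical graphs. By part 1, their means differ by $O_\prec(n)$ from their means under independent Bernoulli$(p)$ pairs. For $\sum_e q_e$ the latter mean is zero. Summing (10) and taking expectations gives the first bound. The estimate for $g$ then gives the second.

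Put $g_0=\sum_e\sigma_e-w(h'(p)-1)m$. By Lemma 6.1 and (8), both $\partial_eg$ and $\partial_eg_0$ are $O_\prec(n^{-1/2})$ on typical graphs. The same holds on graphs that differ from a typical one in $O_\prec(\sqrt n)$ pairs per vertex.

By (14), Lemma 6.5 applies to $\nu_{\theta,z}(\cdot\mid x_A)$, outside a negligible set of pinnings, with $\delta\prec n^{-1/2}$ and $\beta=\alpha/4$. Together with Lemma 6.4(2), it gives $\mathbb E\Delta_T^2\prec n^2$. So both terms on the right of (12) are $O_\prec(n)$, for $F=g$ and for $F=g_0$. By (11), $\operatorname{Var}g\prec n$ and $\operatorname{Var}g_0\prec n$.

Now $\sum_eY_e=w(1-2L_\theta''(p))m-g_0$. By (9),
$$w(1-2L_\theta''(p))\operatorname{Cov}(g,m)=\sum_e\mathbb E[\sigma_e(1-\sigma_e)\partial_eg]+\operatorname{Cov}(g,g_0)=w\,\mathbb E\sum_e\partial_eg+O_\prec(n).$$
The last expectation is $O_\prec(n)$, by the second bound applied to the statistic $\sum_e\partial_ef$. ∎

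Call $z_0$ *usual for $\theta$* if $D(\theta,z_0)\le n^{-2/5}$ and $L_\theta'(z_0)\prec1/n$. Under $\rho_\theta$, $z$ is usual w.o.p. The first condition is Lemma 6.3. For the second, $\nu_{\theta,z}[\bar x]-z\prec1/n$ outside a negligible set of $z$; now use Lemma 6.7 and (6).

**Lemma 6.8.** *Let $z_0$ be usual for $\theta$, and let $\theta^*$ be $\kappa$-regular with $p_{\theta^*}=z_0$. Put $\theta(s)=s\theta+(1-s)\theta^*$. There is $\eta=\ell^{-C_2}$ such that*
$$\rho_{\theta(s)}(z_0)\ge\rho_\theta(z_0)/3\qquad\text{for }1-\eta\le s\le1.$$

*Proof.* Fix $s\in[1/2,1]$, and drop the subscript $\theta(s)$ from $\rho,\Phi,V$ and $L$. Let $f=E(\cdot,\theta)-E(\cdot,\theta^*)$, so that $sf^\circ=L-L_{\theta^*}$. Let $\bar f(z)$ and $y(z)$ be the means of $f$ and $\bar x$ under $\nu_{\theta(s),z}$, and put $J=s\bar f-\Phi$. We claim that
$$J(z_0)-J(z)\le\ell^C\qquad\text{whenever }(\theta(s),z)\text{ is admissible}.\tag{16}$$

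Direct substitution gives
$$J=n^2\Psi-n^2\psi(\theta^*)+R_1-R_2-R_3,$$
where
$$\Psi=D(\theta^*,y)+\tfrac14(y-z)^2,\qquad R_1=s\big(\bar f-n^2f^\circ(y)\big),$$
$$R_2=\Phi-n^2V,\qquad R_3=n^2\big(V-L(y)+\tfrac14(y-z)^2\big).$$
We estimate the remainders at admissible $z$, writing $p=p(\theta(s),z)$.

- The derivative in $z$ of the mean of any function is its covariance with $m$. So $R_1'=s\big(\operatorname{Cov}(f,m)-n^2(f^\circ)'(y)\operatorname{Var}(m)/N\big)$. Lemma 6.7 gives $R_1\prec n$ and $R_1'\prec n$.
- We have $R_2'=N(y-z)-n^2(p-z)/2\prec n$. Also $R_2\prec n^{3/2}$. The lower bound is (4). The upper bound follows by counting the typical graphs, which carry at least half the mass, as in Lemma 6.3.
- Since $y$ is within $O_\prec(1/n)$ of the maximizer $p$ that defines $V$, we have $R_3\prec1$.

Regularity of $\theta^*$ gives
$$\Psi(z)\ge\kappa(y-z_0)^2+\tfrac14(y-z)^2\ge(z-z_0)^2/C.$$
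Since $D$ is convex in $\theta$, we have $D(\theta(s),z_0)\le n^{-2/5}$. Also $L'(z_0)=sL_\theta'(z_0)\prec1/n$. By (6) and Lemma 6.7, $y(z_0)-z_0\prec1/n$, and so $n^2\Psi(z_0)\prec1$.

If $|z-z_0|\le n^{-1/5}$, Taylor's formula shows that every point between $z_0$ and $z$ is admissible. Hence
$$J(z_0)-J(z)\le\ell^C(1+n|z-z_0|)-n^2(z-z_0)^2/C,$$
which is bounded by a power of $\ell$. If $|z-z_0|>n^{-1/5}$, the difference is at most $\ell^Cn^{3/2}-n^{8/5}/C<0$. This proves (16).

Finally, $\Phi-\log\rho$ does not depend on $z$. Inadmissible values of $z$ have negligible mass, and $|\bar f|\le Cn^2$. Therefore
$$s\,\partial_s\log\rho(z_0)=s\int\big(\bar f(z_0)-\bar f(z)\big)\rho(z)\,dz\le1+\int_{\rm admissible}\Big(\ell^C+\log\frac{\rho(z_0)}{\rho(z)}\Big)\rho(z)\,dz.$$
We have $\rho\le n$ and $-\rho\log\rho\le1$, and admissible points lie in $[0,1]$. So the right side is at most a power of $\ell$. Integrating over $s$ proves the lemma. ∎

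### 6.6 Proof of Theorem 3.1

Let $\|F\|_\infty\le1$. Call a quantity *controlled* if it is at most
$$n^C\Big(\sup_{\theta\in\Theta}\mathcal E_\theta(F)+e^{-\ell/C}\Big).$$
We use repeatedly that $\nu'\le b\,\nu$ implies $(\nu'[F]-\nu[F])^2\le b\operatorname{Var}_\nu F$. Moving $\theta$ or $z$ by $O(n^{-2})$ changes our densities by bounded factors.

*Step 1: parameters in $\Gamma$.* By Lemma 6.6, $\operatorname{Var}_{\nu_\theta}F$ is controlled for $\theta\in\Gamma$. Since $\Gamma$ is connected and bounded, any two of its points are joined by a chain of at most $Cn^{2K}$ points of $\Gamma$, with steps $O(n^{-2})$. So there is a number $F^*\in[-1,1]$ such that $\nu_\theta[(F-F^*)^2]$ is controlled for all $\theta\in\Gamma$.

*Step 2: case (a) of (A2).* Choose $\theta^*\in\Gamma$ with $p_{\theta^*}=p_\theta$. The segment from $\theta$ to $\theta^*$ lies in $\Theta$ and consists of $\kappa$-regular points. Chaining along it shows that $\nu_\theta[(F-F^*)^2]$ is controlled.

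*Step 3: case (b) of (A2).* Let $z_0$ be usual for $\theta$. There is $\theta^*\in\Gamma$ with $p_{\theta^*}=z_0$. Define $\theta(s)\in\Theta$ and $\eta$ as in Lemma 6.8.

For $s\le1-\eta$, Lemma 6.6 applies to $\theta(s)$ with $p_0=z_0$ and $\beta=\kappa\eta$. Chaining from $\theta^*$ shows that $\nu_{\theta(1-\eta)}[(F-F^*)^2]$ is controlled. We have $\rho_{\theta(s)}(z_0)\,\nu_{\theta(s),z_0}\le n\,\nu_{\theta(s)}$. With Lemma 6.8, this shows that
$$\rho_\theta(z_0)\,\nu_{\theta(1-\eta),z_0}\big[(F-F^*)^2\big]$$
is controlled.

For $s\ge1-\eta$, restrict the integral in (15) to $|z-z_0|\le n^{-2}$. With Lemma 6.8, this shows that $\rho_\theta(z_0)\operatorname{Var}_{\nu_{\theta(s),z_0}}F$ is controlled. Chaining in $s$ up to $s=1$, we find that $\rho_\theta(z_0)\,\nu_{\theta,z_0}[(F-F^*)^2]$ is controlled.

Integrate over the usual values $z_0\in[0,1]$. The other values have negligible mass, so $\nu_\theta[(F-F^*)^2]$ is controlled in this case too.

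*Step 4: the tempering chain.* Let $\lambda_i$ be the $\Lambda_c$-probability of particle $i$. The kernel $Q$ of $(X_t)$ is reversible and positive semidefinite with respect to $\bar\Lambda=\sum_i\lambda_i\nu_{\theta^{(i)}}$. Its Dirichlet form is
$$\mathcal E_Q=N^{-1}\sum_i\lambda_i\mathcal E_{\theta^{(i)}}.$$
By (A3), $\sup_\Theta\mathcal E_\theta(F)\le CNW\mathcal E_Q(F)$. Steps 1–3 therefore give, for all $F$,
$$\operatorname{Var}_{\bar\Lambda}F\le Wn^C\mathcal E_Q(F)+e^{-\ell/C}\|F\|_\infty^2.$$

Let $F_t\le W$ be the density of $X_t$ with respect to $\bar\Lambda$. Positivity of $Q$ gives $\operatorname{Var}F_{t+1}\le\operatorname{Var}F_t-\mathcal E_Q(F_t)$. Hence
$$\operatorname{Var}_{\bar\Lambda}F_t\le We^{-t/(Wn^C)}+W^2e^{-\ell/C}.$$
The square root bounds the total variation distance for $X_t$. Since $I_t$ is drawn from $\Lambda_c(\cdot\mid X_t)$, the distance for the pair $(X_t,I_t)$ is the same. ∎

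### 6.7 Proof of Theorem 3.3

Bounded values of $n$ are handled by enumeration. Otherwise, run Algorithm 2.2 with $M=\lceil Cn^2/\varepsilon\rceil$. Then $E(x,\cdot)$ and $\log Z$ vary by at most $\varepsilon/10$ on each grid cell, and there are $d\le CM^K$ particles.

Suppose that after stage $j-1$ all weights are within $\varepsilon/5$ of $\log Z$. By Proposition 4.1, Theorem 3.1 applies at stage $j$ with $W=e^4d$ and with constants independent of $j$. Runs of polynomial length then have total variation error at most $\varepsilon/(100W)$. The additive term in Theorem 3.1 is small enough for this once the exponent $\gamma$ of the present theorem is halved.

By Hoeffding's inequality, $CW^2\varepsilon^{-2}\log(2dM/\varepsilon)$ runs estimate all the $\lambda_i$ within a factor $e^{\pm\varepsilon/10}$, except with probability $\varepsilon/M$. Since $\lambda_i\propto Z(\theta^{(i)})e^{-c(i)}$, the updated weights are again within $\varepsilon/5$ of $\log Z$. Let $\log\hat Z(\theta)$ be the final weight of a nearest grid point. Induction and a union bound prove part 1.

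For part 2, repeat independent runs, at most $CW\log(2/\varepsilon)$ times, until one ends at the grid point nearest to $\theta$. Output its graph. The total variation error is $O(\varepsilon)$.

For part 3, represent each grid cell by one of its corners $\theta^{(i)}$. Select a cell with probability proportional to
$$\mu(\text{cell})\,e^{E(x_0,\theta^{(i)})-c(i)},$$
and draw from $\mu$ restricted to that cell. On the event of part 1, the output has density $e^{O(\varepsilon)}$ with respect to $\pi$, uniformly in $x_0$.

Dividing $\varepsilon$ by a constant, and decreasing $\gamma$ once more, completes the proof. ∎
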